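# Improving on the Packing Bounds for Directed Routing with Congestion Ten or More

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that every edge of a directed network can carry at least $c$ times the largest demand. Rounding a multicommodity flow as a packing integer program approximates maximum-profit unsplittable flow within about $\min\{m^{1/(c+1)},n^{1/c}\}$, where $m$ and $n$ count edges and vertices. For packing programs with $m$ rows, the first bound is essentially optimal. We show that for routing in general directed graphs it is not, once $c\ge 10$.

For constant $c$ and polynomially many requests, we give a randomized algorithm with ratio $\min\{m^{9/(10c)+o(1)},\,n^{14/(15c-5)+o(1)}\}$ against the flow relaxation. This improves the exponent of $m$ for $c\ge10$ and the exponent of $n$ for $c\ge6$. The main tool is a rerouting theorem. Given $N$ paths of logarithmic congestion, we keep an inverse-subpolynomial fraction and reroute them, with polylogarithmic congestion, so that their packing program has only $\tilde O(N^2n^{4/5})$ distinct rows.

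**Keywords:** approximation algorithms, disjoint paths with congestion, unsplittable flow, packing integer programs.

## 1 Introduction

A standard way to approximate a routing problem is to solve its flow relaxation, fix one path per request, and choose among these paths by solving a packing integer program (PIP). Kolliopoulos and Stein [17] developed this into a general framework. Its last step ignores the graph, and in particular the fact that two paths which meet twice can trade subpaths. We ask whether this freedom can improve the worst-case exponent in general directed graphs. We show that it can when capacities are large enough.

**Routing with congestion.** In the *unsplittable flow problem* we are given a directed graph $G=(V,E)$ with capacities $u_e$, and $k$ requests. Request $i$ has terminals $s_i\ne t_i$, a demand $d_i\le1$ and a nonnegative profit. We must select requests of maximum total profit and route each on one path within the capacities. We assume that $u_e\ge c$ for every edge, where $c$ is a positive integer. Unit demands and $u_e=c$ give *edge-disjoint paths with congestion $c$*.

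Let $y_*$ be the optimum of the multicommodity flow relaxation. Let $n=|V|$, let $m\ge1$ be the number of edges of finite capacity, and let $M=n+|E|+k$. The notation $\tilde O$ and $\tilde\Omega$ hides powers of $\log M$. We write $\Lambda$ for any factor of the form $(\log M)^{O(\log\log M)}$.

**Overview of previous work.** Randomized rounding [24] and its refinements give the ratios $\tilde O(m^{1/(c+1)})$ and $\tilde O(n^{1/c})$ [26, 17, 3, 4]. Azar and Regev [2] gave combinatorial algorithms with guarantees of the second type. To our knowledge, neither exponent has been improved for general directed graphs at any constant $c\ge2$.

A better PIP algorithm is unlikely to help. For constant $c$, $(0,1)$-PIPs with $m$ rows of capacity $c$ cannot be approximated within $m^{1/(c+1)-\varepsilon}$ unless NP = ZPP [8].

For directed routing, the exponent $1/2$ of $m$ at $c=1$ is optimal unless P = NP [13]. For larger $c$, Chuzhoy, Guruswami, Khanna and Talwar [10] proved an integrality gap, and conditional hardness, of $n^{\Omega(1/c)}$. The open issue is therefore the constant in the exponent.

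More is known in restricted settings. At $c=1$, acyclic and undirected graphs admit ratio $O(\sqrt n)$ [9]. Undirected graphs admit a polylogarithmic ratio with congestion two [11].

**Summary of our contribution.** Our main result is the following.

**Theorem 1.1** *There is a randomized polynomial-time algorithm for unsplittable flow in directed graphs with demands at most $1$ and capacities at least $c$ that, with high probability, obtains profit at least $y_*/(\Lambda\rho)$, where*
$$\rho=\min\left\{\big(m^{1/2}n^{2/5}\big)^{1/c},\ n^{14/(15c-5)}\right\}.$$

If all capacities are finite we may assume $n\le2m$, so the first term is $O(m^{9/(10c)})$. If capacities lie on vertices, splitting each vertex gives $m=O(n)$. Table 1 compares the resulting bounds with earlier ones.

| setting | earlier exponent | new exponent | improved for |
|---|---|---|---|
| edge capacities, in terms of $m$ | $\frac1{c+1}$ [17, 4] | $\frac{9}{10c}$ | $c\ge10$ |
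| edge capacities, in terms of $n$ | $\frac1c$ [26, 3] | $\frac{14}{15c-5}$ | $c\ge6$ |
| vertex capacities, in terms of $n$ | $\frac1{c+1}$ [17, 4] | $\frac9{10c}$ | $c\ge10$ |

Table 1: Exponents of the approximation ratio and of the integrality gap in general directed graphs, for constant $c$ and polynomially many requests.

Thus, for every constant $c\ge10$ and polynomially many requests, routing is polynomially easier to approximate than packing with the same number of constraints, unless NP = ZPP. We do not determine the optimal exponent, and we obtain no improvement for $c\le5$.

### 1.1 Reducing the number of rows

Given a family of paths, the *row* of an edge is the set of paths that use it. The *congestion* is the size of the largest row. When capacities are equal, edges with the same row impose the same constraint, so only distinct rows matter for rounding.

**Theorem 1.2** *Consider $N$ paths of congestion $O(\log M)$ in a directed multigraph with $n$ vertices, where $M$ bounds the numbers of vertices, edges and paths. In randomized polynomial time, with high probability, one can select at least $N/\Lambda$ of the paths and replace them by paths with the same endpoints that have congestion $\tilde O(1)$ and $\tilde O(N^2n^{4/5})$ distinct rows.*

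The theorem helps when $N$ is small, which is the case in which the packing bounds are weakest.

### 1.2 Techniques and related ideas

The proof of Theorem 1.2 has two parts.

In an acyclic graph, two paths have only one first meeting. We use this to mix the commodities so that their proportions change slowly from place to place. The flow then behaves locally like a single commodity, and flow integrality moves most of it onto disjoint paths.

In a general graph, two paths may meet many times in opposite orders. However, among three paths through two common vertices, two agree on the order. We use this to cut the paths into few subpaths, each assigned to an acyclic graph, so that most edges serve at most two of these graphs.

Several ingredients have precedents.

- Bounds on the merging of paths appear in network coding [18, 16] and in treewidth sparsification [7]. There, different commodities do not compete for capacity.
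- Counting pairs and triples of shortest paths is a tool from distance preservers [12, 5].
- Swapping subpaths goes back at least to Lindström [21].
- Maximum-entropy distributions were used for rounding in [1].
- We use the exponential shifts of [22], and Lemma 2.2 is in the spirit of expander pruning [25].

Haeupler, Jiang and Saranurak [14] reduce flow problems to acyclic graphs using subpolynomially many copies of the graph. Our row count needs at most two copies of most edges.

Section 2 collects basic facts. Section 3 treats acyclic graphs, and Section 4 proves Theorem 1.2. Section 5 derives Theorem 1.1.

## 2 Notation and basic facts

Throughout, $K=\Theta(\log M)$, with a leading constant that we enlarge when necessary. Auxiliary graphs have size polynomial in $M$. When we bound the expectation of a computable quantity, Markov's inequality and repetition give the same bound, up to a constant, with high probability.

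Two independent random paths $Q_a,Q_b$, each with fixed endpoints, have the *exchange property* if the following holds. Whenever an outcome $(P,P')$ has positive probability and both paths visit $u$ before $v$, swapping their $u$–$v$ subpaths gives an outcome of the same probability.

Fix a vertex set $U$. A *step* of a path is a pair $e=(u,v)$ of vertices that are consecutive among its vertices in $U$. Let $f_a(v)$ be the probability that $Q_a$ visits $v$, and $f_a(e)$ the probability that $e$ is a step of $Q_a$. For a step $e$ with endpoint $v$, put
$$\Delta_{ab}(v,e)=|f_a(e)f_b(v)-f_b(e)f_a(v)|.$$

**Lemma 2.1** *Let $Q_a,Q_b$ have the exchange property. Let $L\subseteq U$, and suppose the two paths always visit their common vertices of $L$ in the same order. Then*
$$\sum_{v\in L}\sum_{e\ni v}\Delta_{ab}(v,e)\le4 .$$

**Proof.** Fix $v\in L$. Consider the outcomes in which $v$ is a common vertex but the last common vertex $w$ in $L$ differs from $v$. Swapping the $v$–$w$ subpaths is a probability-preserving involution on these outcomes, and it exchanges the two steps leaving $v$.

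Hence the sum of $\Delta_{ab}(v,e)$ over steps leaving $v$ is at most twice the probability that $v$ is the last common vertex in $L$. These probabilities add up to at most $1$. Entering steps are handled in the same way, using the first common vertex. ∎

The next lemma says that, in an expanding circulation, the flow through a few vertices can be removed at small cost.

**Lemma 2.2** *Let $D$ be a nonnegative circulation on a vertex set $C$, with total weight at most $\omega$ on the arcs at any vertex. Suppose each $A\subseteq C$ with $|A|\le|C|/2$ has outgoing weight at least $\eta|A|$, where $\eta\le1\le\omega$. For every $T\subseteq C$ there is a circulation $0\le z\le D$ that equals $D$ on all arcs meeting $T$ and has total weight $O(\omega^2|T|\log(2|C|)/\eta)$.*

**Proof.** Assume $T\neq\emptyset$, and take such a $z$ of minimum weight; $z=D$ is a candidate. The arcs meeting $T$ weigh at most $\kappa=\omega|T|$. Call the other arcs *inner*. Minimum-cost flow duality gives an integer potential $p$ such that, on each inner arc $(v,w)$,
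$$z>0\ \Rightarrow\ p(w)\ge p(v)+1,\qquad z<D\ \Rightarrow\ p(w)\le p(v)+1 .$$

Let $A_j$ and $B_j$ consist of the vertices outside $T$ with $p\le j$ and $p\ge j$, respectively. No inner arc with $z>0$ enters $A_j$. So the $z$-weight leaving $A_j$ is at most $\kappa$.

Put $s=2\kappa/\eta$. If $s\le|A_j|\le|C|/2$, then inner arcs with $z<D$ carry $D$-weight at least $\eta|A_j|-\kappa\ge\eta|A_j|/2$ out of $A_j$. Their heads lie in $A_{j+1}$, so
$$|A_{j+1}|\ge\left(1+\frac{\eta}{2\omega}\right)|A_j|.$$
Since $D$ is a circulation, the sets $B_j$ grow in the same way as $j$ decreases.

If $|C\setminus T|<s$, the weight of $z$ is at most $\kappa+s\omega$. Otherwise let $j_0$ be least with $|A_{j_0}|\ge s$, and $j_1$ greatest with $|B_{j_1}|\ge s$. For some $h=O(\omega\log(2|C|)/\eta)$, both $A_{j_0+h}$ and $B_{j_1-h}$ contain more than half of $C$. They intersect, so $j_1-j_0\le2h$.

Every inner arc with $z>0$ either meets $A_{j_0-1}\cup B_{j_1+1}$ or leaves some $A_j$ with $j_0\le j<j_1$. The weight of $z$ is therefore at most $\kappa+2s\omega+2h\kappa$. ∎

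Finally, we record a weak form of the standard packing bound.

**Lemma 2.3** *Consider a $(0,1)$-PIP with $N$ columns and at most $R$ rows. Suppose each row has an integer capacity $b\ge c$ and at most $\kappa b$ nonzero entries, where $\kappa\ge1$. In randomized polynomial time one can find a feasible set of columns of size*
$$\Omega\left(\frac N\kappa\min\left\{1,\frac N{\kappa R}\right\}^{1/c}\right).$$

**Proof.** Select each column with probability $p=\frac1{20\kappa}\min\{1,N/(\kappa R)\}^{1/c}$, and then discard the excess in each row. The expected excess in a row is at most $\binom{\kappa b}{b+1}p^{b+1}\le(e\kappa p)^{c+1}$. The total is at most $e^2pN/20<pN/2$. ∎

## 3 Reducing junctions in acyclic graphs

In this section the graph is simple and acyclic, and loads are counted on vertices. We are given paths, called *runs*, divided into *groups*. Each group will later consist of subpaths of one request.

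The *span* of a run is the set of vertices on paths between its endpoints. A *junction* is an endpoint of a run, or a vertex with in-degree or out-degree at least two in the union of the runs.

**Theorem 3.1** *Consider $N$ groups of runs, with at most $K$ runs through any vertex. Suppose that runs in the same group have disjoint spans. Suppose also that at most $\Pi$ ordered pairs of runs, equal pairs included, have intersecting spans. In randomized polynomial time one can select $N/\Lambda$ groups and reroute their runs so that every vertex has load at most $K$ and there are $\tilde O(\Pi)$ junctions.*

### 3.1 Mixing the commodities

A fractional routing assigns to each run $\sigma$ a flow $y_\sigma$ between its endpoints. We write $y=\sum_\sigma y_\sigma$. The flow at a vertex includes flow that starts or ends there. A sum over $(v,e)$ ranges over vertices and their incident edges.

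**Lemma 3.1** *Given a fractional routing in which every flow has value at most $2$, one can find another, with the same values and the same total $y$, such that*
$$\sum_\sigma\sum_{(v,e)}|y_\sigma(e)y(v)-y(e)y_\sigma(v)|\le16\Pi .$$

**Proof.** Among the path weights $z_{\sigma,P}$ with the given values and edge loads, maximize $-\sum z_{\sigma,P}\ln z_{\sigma,P}$.

Suppose a swap turns paths $P,P'$ of distinct runs $\sigma,\tau$ into $\bar P,\bar P'$. Moving equal weight from the first pair to the second preserves all constraints. It increases the objective if $z_{\sigma,P}z_{\tau,P'}>z_{\sigma,\bar P}z_{\tau,\bar P'}$. So these products are equal, and the normalized flows have the exchange property.

Now
$$y_\sigma(e)y(v)-y(e)y_\sigma(v)=\sum_{\tau\ne\sigma}\big(y_\sigma(e)y_\tau(v)-y_\tau(e)y_\sigma(v)\big).$$
Apply Lemma 2.1 with $U=L$ equal to the whole vertex set. Each pair $(\sigma,\tau)$ contributes at most $16$, and pairs with disjoint spans contribute nothing. Since $y$ is fixed, a routing that satisfies the bound can be found by linear programming. ∎

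### 3.2 One round

Let $H$ be the union of the runs and $r$ its number of vertices. The load $f$ lies between $1$ and $K$ on every vertex and edge of $H$. Assume $r>\Pi\ge1$, and put $\gamma=(\Pi/r)^{1/5}$.

**Lemma 3.2** *One can select $\tilde\Omega(N)$ groups and reroute their runs in $H$, with load at most $K$ and $\tilde O(\gamma r)$ junctions.*

If $N=\tilde O(1)$, a single group suffices. Otherwise we use the algorithm in Figure 1.

---

ALGORITHM THIN_OUT

**Step 1.** Mix the commodities and sample the groups. Draw a hidden random path for each sampled run.

**Step 2.** Reveal the hidden paths on sparse cuts, until their conditional expected flow $x$ expands inside every cluster.

**Step 3.** Remove a small vertex set $X$, so that every remaining component is either narrow or lightly loaded.

**Step 4.** Round $x$ to an integral single-commodity flow $g$. Route the sampled runs mostly on the support of $g$.

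**Step 5.** Simplify the paths in narrow components, and sample the groups again.

Figure 1: Algorithm THIN_OUT.

---

**Proof of Lemma 3.2.** We specify and analyze the steps in order.

**Step 1.** Apply Lemma 3.1 to obtain unit flows $f_\sigma$ with total $f$. Keep each group with probability $1/(4K)$. For each kept run, independently draw a path $Q_\sigma$ from the Markov chain that leaves $v$ by $e$ with probability
$$p_\sigma(e\mid v)=f_\sigma(e)/f_\sigma(v).$$
The reversed path is also a Markov chain, given by the same formula for entering edges.

**Step 2.** Maintain a partition of the vertices into *clusters*, initially a single one. For every edge between clusters, it has been revealed which kept paths use it. Let $\nu_\sigma$ be the conditional expected flow of $Q_\sigma$, or zero if $\sigma$ was not kept. Put $x=\sum_\sigma\nu_\sigma$. Given the revealed information, the paths remain independent, and $\nu_\sigma$ can be computed by dynamic programming.

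For a cluster $C$ and $A\subset C$, let $x(A,C\setminus A)$ count flow in both directions. Apply the $O(\log M)$-approximation for sparsest cut [19] to $C$. It either certifies that
$$x(A,C\setminus A)\ge\gamma^2|A|\quad\text{for all }A\subset C\text{ with }|A|\le|C|/2,\tag{1}$$
or finds such a set $A$ with cut weight $O(\gamma^2|A|\log M)$. In the second case, reveal the cut, split the cluster and update $x$. After fewer than $r$ splits, (1) holds for all clusters.

We claim that
$$\mathbb E\sum_\sigma\sum_{(v,e)}\left|\frac{\nu_\sigma(e)}{f(e)}-\frac{\nu_\sigma(v)}{f(v)}\right|=\tilde O(\gamma r).\tag{2}$$

Condition on the kept groups. The revealed information is determined by the set $Y$ of pairs $(\sigma,e)$ for which $Q_\sigma$ was found to use $e$. The expected size of $Y$ is the expected sum of the cut weights. This is $\tilde O(\gamma^2r)$, because a vertex is on the smaller side of a cut at most $\log_2 r$ times.

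Since $\gamma^2r\ge1$, the entropy of $Y$ is also $\tilde O(\gamma^2r)$. The paths are independent, so the mutual informations satisfy
$$\sum_\sigma I(Q_\sigma;Y)=\tilde O(\gamma^2r).$$

For $\nu_\sigma(v)>0$, let $\delta_\sigma(v)$ be the sum of $|\nu_\sigma(e)/\nu_\sigma(v)-p_\sigma(e\mid v)|$ over edges leaving $v$. Consider the relative entropy of the conditional law of $Q_\sigma$ with respect to its original law. By the chain rule, convexity and Pinsker's inequality, it is at least $\frac12\sum_v\nu_\sigma(v)\delta_\sigma(v)^2$. Its expectation is $I(Q_\sigma;Y)$. As $\mathbb E\sum_{\sigma,v}\nu_\sigma(v)\le Kr$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_{\sigma,v}\nu_\sigma(v)\delta_\sigma(v)=\tilde O(\gamma r).$$
The reversed chains give the same bound for entering edges.

Since $f\ge1$, each nonzero term of (2) is at most
$$|\nu_\sigma(e)-\nu_\sigma(v)p_\sigma(e\mid v)|+\nu_\sigma(v)\left|p_\sigma(e\mid v)-\frac{f(e)}{f(v)}\right|.$$
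We have just bounded the sum of the first terms. By Lemma 3.1, the second terms have expected sum at most $16\Pi\le16\gamma r$. This proves (2).

**Step 3.** Choose $\theta$ uniformly from $[1/(2K^2),1/K^2]$. Say that $\sigma$ is *heavy* at a vertex or edge $t$ if $\nu_\sigma(t)>\theta f(t)$. Let $X$ consist of

- all endpoints of runs, and
- every vertex $v$ with an incident edge $e$ such that some run is heavy at exactly one of $v$ and $e$.

There are at most $\Pi$ runs, so (2) gives $\mathbb E|X|=\tilde O(\gamma r)$.

In a weakly connected component of $H-X$, each run is heavy everywhere or nowhere. Call the component *narrow* if some run is heavy in it, and *light* otherwise. A unit flow crosses each cut of a topological order at most once. So at most $2K^2$ edges of a narrow component cross such a cut.

With high probability,
$$x(v)\le K\text{ for all }v,\qquad x(v)\le1\text{ for all }v\text{ in light components}.\tag{3}$$
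To see this, fix $v$. The runs whose spans contain $v$ belong to different groups. Conditional independence gives, for every $\lambda>0$,
$$\mathbb E\prod_\sigma(1+\lambda\nu_\sigma(v))=\prod_\sigma\left(1+\frac{\lambda f_\sigma(v)}{4K}\right)\le e^{\lambda/4}.$$
For $\lambda=1$ the product is at least $2^{x(v)}$. If no run is heavy at $v$, then every $\nu_\sigma(v)\le1/K$, and for $\lambda=K$ the product is at least $2^{Kx(v)}$. Markov's inequality and a union bound give (3).

**Step 4.** Regard $x$ as a single-commodity flow. Its supplies and demands are integral. So there is an integral flow $g$ with the same supplies and demands, and with $\lfloor x\rfloor\le g\le\lceil x\rceil$ on every edge and vertex. On edges between clusters, $x$ is integral and hence $g=x$. Call an edge *stray* if $g(e)=0$.

We show that the kept runs have a fractional routing with vertex loads $O(K)$ and total flow $\tilde O(\gamma r)$ on stray edges.

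Apply Lemma 3.1 to the flows $\nu_\sigma+\gamma f_\sigma$, obtaining flows $y_\sigma$ with total $y=x+\gamma f$. Put $\mu_\sigma=y_\sigma/y$ on vertices and edges. Since $y\ge\gamma$,
$$\sum_\sigma\sum_{(v,e)}|\mu_\sigma(e)-\mu_\sigma(v)|\le16\Pi/\gamma^2 .$$
For $t\in(0,1)$, let $S_{\sigma t}=\{e:\mu_\sigma(e)>t\}$. Let $T_{\sigma t}$ be the set of vertices incident both with an edge in $S_{\sigma t}$ and with an edge outside it. For such a vertex $v$, the number $t$ lies between $\mu_\sigma(v)$ and $\mu_\sigma(e)$ for some incident $e$. Hence
$$\sum_\sigma\int_0^1|T_{\sigma t}|\,dt\le16\Pi/\gamma^2.\tag{4}$$

Inside a cluster, $x$ together with the reversal of $g$ is a circulation. By (1) and (3), Lemma 2.2 applies with $\eta=\gamma^2/2$ and $\omega=O(K)$. Apply it in every cluster, taking for $T$ the vertices of $T_{\sigma t}$ in that cluster. This gives subflows $x_{\sigma t}\le x$ and $g_{\sigma t}\le g$ of total weight $\tilde O(|T_{\sigma t}|/\gamma^2)$.

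The signed flow $(g-g_{\sigma t})-(x-x_{\sigma t})$ is a circulation, and it vanishes on all edges at $T_{\sigma t}$. Its restriction $z_{\sigma t}$ to $S_{\sigma t}$ is therefore a circulation too, with $-x\le z_{\sigma t}\le g$. Define
$$y'_\sigma=y_\sigma+\int_0^1z_{\sigma t}\,dt .$$

Then $y'_\sigma\ge y_\sigma-\mu_\sigma x\ge0$. So $y'_\sigma$ is a flow, and its value is at least $1$ if $\sigma$ is kept. Also $\sum_\sigma y'_\sigma\le y+g$. On a stray edge,
$$\sum_\sigma y'_\sigma(e)\le\gamma f(e)+\sum_\sigma\int_0^1x_{\sigma t}(e)\,dt .$$
By (4), the total flow on stray edges is at most $\gamma Kr+\tilde O(\Pi/\gamma^4)=\tilde O(\gamma r)$.

Find such a routing by linear programming, and draw one path for each kept run from it. The paths have load $O(K)$ and use $\tilde O(\gamma r)$ stray edges.

By (3), a vertex in a light component has at most one entering and one leaving edge that is not stray. Every junction there is thus incident with a used stray edge. So light components contain $\tilde O(\gamma r)$ junctions.

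**Step 5.** Deleting $X$ cuts the paths into $O(K|X|)$ stretches. Order each narrow component topologically. Divide it into blocks, starting a new block at every vertex where a stretch begins. There are $O(K|X|)$ used blocks.

A block is met by the stretches that begin at its first vertex and by those that cross the preceding topological cut. Their number is at most some $q=O(K^3)$, and each meets the block in one subpath.

Replace these subpaths by shortest paths inside the block, under lengths that make shortest paths unique. Any two of them now intersect in a single subpath, if at all. A junction in the block is an endpoint of one of them, or the first or last common vertex of two. Hence the block has $O(q^2)$ junctions and load at most $q$.

The total number of junctions is now $\tilde O(\gamma r)$. Finally, keep each remaining group with probability $1/q$. This creates no junctions. With high probability it restores load at most $K$ and leaves $\tilde\Omega(N)$ groups. ∎

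**Proof of Theorem 3.1.** After a round, pass to the union of the new runs. Shorten every maximal path of non-junction vertices to a single vertex. The hypotheses on spans still hold. Any routing in the shortened graph expands to one with the same maximum load and number of junctions.

The new graph has $\tilde O(\gamma r)$ vertices. So a round replaces $r/\Pi$ by $\tilde O((r/\Pi)^{4/5})$. After $O(\log\log M)$ rounds we have $r=\tilde O(\Pi)$, and each round loses a polylogarithmic factor in the number of groups. ∎

## 4 Rerouting in general directed graphs

We now prove Theorem 1.2. If $N>n^{1/5}$ there is nothing to do, since the paths use at most $Nn<N^2n^{4/5}$ edges. So assume that
$$W=n^{1/5}/N\ge1.$$

### 4.1 Random shortest paths

**Lemma 4.1** *In polynomial time one can compute positive edge lengths and, for each request $a$, a distribution on shortest $s_a$–$t_a$ paths $Q_a$, with the following properties. Every edge has expected load at most $2K$. Any two of the paths, drawn independently, have the exchange property.*

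**Proof.** Minimize the sum of the edge loads over fractional routings of congestion at most $K$. Give each edge length $1$ plus its optimal dual price. By complementary slackness, an optimal routing uses only shortest paths.

Given edge weights $w_e\in(0,1]$, choose $Q_a$ among the shortest $s_a$–$t_a$ paths with probability $Z_a^{-1}\prod_{e\in Q_a}w_e$. Swaps preserve both shortestness and the product of the weights, so the exchange property holds. Sampling and marginal probabilities require only dynamic programming.

Start with $w\equiv1$. While some edge has expected load above $2K$, halve its weight. Consider
$$\Phi=\sum_a\ln Z_a+K\sum_e\ln(1/w_e).$$
Initially $\Phi\le NM$. Each halving decreases $\Phi$ by at least $K-K\ln2$. Moreover, $\ln Z_a\ge\sum_{e\in P}\ln w_e$ for every shortest $s_a$–$t_a$ path $P$. Averaging over the optimal routing shows that $\Phi\ge0$. So the process stops after polynomially many halvings. ∎

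Let $\phi_a(v)$ be the distance from $s_a$ to $v$. Call $\phi_a(v)-\phi_b(v)$ the *level* of the pair $(a,b)$ at $v$. Let $f_a(v)=\Pr[v\in Q_a]$.

**Lemma 4.2** *One can compute a list $\mathcal L$ of $\tilde O(N^3W^3)$ triples $(a,b,\lambda)$ with the following property. If three distinct requests each visit $v$ with probability at least $1/(3W)$, then two of them, $a$ and $b$, satisfy $(a,b,\phi_a(v)-\phi_b(v))\in\mathcal L$.*

**Proof.** For each request $a$, draw $O(W\log M)$ copies of $Q_a$. With high probability they cover every vertex with $f_a\ge1/(3W)$. For every three drawn paths of distinct requests that have a common vertex, choose one such vertex $u$. List the levels at $u$ of all ordered pairs among these three requests.

Let $v$ be another common vertex of the three paths. Two of them, belonging to $a$ and $b$, visit $u$ and $v$ in the same order. Both are shortest paths, so $\phi_a(v)-\phi_a(u)=\phi_b(v)-\phi_b(u)$. Thus $(a,b)$ has the same level at $v$ as at $u$. ∎

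### 4.2 Choosing roots

Draw independent exponential variables $\xi_a$ of rate $\beta=\Theta(\log M)$. With high probability they are all at most $1$. All probabilities and expectations below count only such outcomes.

At a vertex $v$, form a graph on the requests with $f_a(v)>0$. Two requests are adjacent if their level at $v$ is listed in $\mathcal L$. Give $a$ the priority $f_a(v)e^{\xi_a}$. Let each request point to the request of highest priority among itself and its neighbors. Following pointers from $j$ ends at a request that points to itself, the *root* $\mathrm{rt}_v(j)$.

Put $U_j=\{v:f_j(v)\ge1/W\}$. This set contains $s_j$ and $t_j$. If $v\in U_j$, the root of $j$ at $v$ visits $v$ with probability at least $1/(3W)$. Distinct roots are nonadjacent. By Lemma 4.2,
$$\big|\{\mathrm{rt}_v(j):v\in U_j\}\big|\le2\quad\text{for every vertex }v.\tag{5}$$

Now fix $j$, and define steps with respect to $U_j$. If $e=(u,v)$ and $f_a(e)>0$, then $\phi_a(v)-\phi_a(u)$ is the distance from $u$ to $v$. So adjacency among the requests with $f_a(e)>0$ is the same at both ends of $e$. Use this adjacency and the priorities $f_a(e)e^{\xi_a}$ to define pointers and roots at $e$.

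Call a step $e=(u,v)$ of $Q_j$ *stable* if $\mathrm{rt}_u(j)=\mathrm{rt}_e(j)=\mathrm{rt}_v(j)$.

**Lemma 4.3** *The expected number of unstable steps of $Q_j$ is $O(\beta W|\mathcal L|)$.*

**Proof.** Fix a step $e$ with $f_j(e)>0$ and an endpoint $v$. Let $\Delta_a$ be the sum of $\Delta_{ab}(v,e)$ over the neighbors $b$ of $a$ at $v$, and let $\Delta=\sum_a\Delta_a$. We show that
$$f_j(e)\Pr[\mathrm{rt}_e(j)\ne\mathrm{rt}_v(j)]=O(\beta\Delta/f_j(v)).\tag{6}$$

Let $A$ be the set of requests reachable from $j$, in the graph at $v$, using only requests with $f_a(v)\ge f_j(v)/3$. The pointer sequence from $j$ at $v$ stays in $A$. Put $q_a=f_a(e)/f_a(v)$. Adding differences along a simple path from $j$ gives
$$|q_a-q_j|\le9\Delta/f_j(v)^2\qquad(a\in A).$$
If the right side is at least $q_j/2$, then $f_j(e)\le18\Delta/f_j(v)$, and (6) holds. So assume that $q_a\ge q_j/2$ for all $a\in A$.

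If the roots differ, some $a\in A$ has different pointers at $v$ and at $e$. For $t\in\{v,e\}$, the pointer of $a$ at $t$ maximizes the score
$$\xi_b+\ln\max\{f_b(t)/f_a(t),\,1/3\}$$
over $b$ equal to $a$ or adjacent to $a$ at $v$. The truncation at $1/3$ is harmless, because a truncated score is negative and the score of $a$ is not.

Between $v$ and $e$, the ratio $f_b/f_a$ changes by $\Delta_{ab}(v,e)/(q_af_a(v)^2)$. Hence each score changes by at most
$$d=\frac{54\Delta_a}{f_j(e)f_j(v)}.$$
The pointer can change only if the two highest scores at $v$ are within $2d$. Condition on the identity of the winner and on all the other scores. Memorylessness of the exponential distribution then bounds the probability of this event by $2\beta d$. Summing over $a\in A$ proves (6).

It remains to sum (6) over all $(v,e)$, using $f_j(v)\ge1/W$. For $(a,b,\lambda)\in\mathcal L$, let $L$ consist of the vertices of $U_j$ where $(a,b)$ has level $\lambda$. Both $Q_a$ and $Q_b$ visit vertices of $L$ in increasing order of $\phi_a$. Lemma 2.1 applies, so the sum of $\Delta$ over all $(v,e)$ is at most $4|\mathcal L|$. ∎

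### 4.3 Counting the rows

**Lemma 4.4** *Let $P$ and $P'$ be shortest paths, divided into $s$ and $s'$ intervals of edges. At most $s+3s'$ pairs of intervals, one from each path, share an edge.*

**Proof.** Let the paths start at $s_a$ and $s_b$. On their common edges, the level $\phi_a-\phi_b$ is nondecreasing along $P$ and nonincreasing along $P'$. The common edges of one level form a block that both paths traverse in the same order. Different blocks are traversed in opposite orders.

List the common edges in the order of $P$. The list passes each division point of $P$ at most once. It passes each division point of $P'$ at most three times: on entering, traversing and leaving the block around that point. The pair of intervals changes only when a division point is passed. ∎

**Proof of Theorem 1.2.** Draw the paths $Q_j$ independently. Their congestion is $O(K)$. By Lemmas 4.2 and 4.3, the expected total number of unstable steps is $\tilde O(N^4W^4)$.

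*The acyclic instance.* A *run* of $Q_j$ is a maximal subpath made of consecutive stable steps. All its steps have the same root $a$. Along each of its edges, $\phi_a$ increases by exactly the length of the edge. So the union $H_a$ of all runs with root $a$ is acyclic. Let $\hat H$ be the disjoint union of the graphs $H_a$. The runs of one request form a group.

Replacing a run by another path of $H_a$ with the same ends preserves its length. After any such replacements, $Q_j$ is still a shortest walk and hence a simple path. It follows that two runs of one request can never be routed through the same edge of $\hat H$.

Each run in $H_a$ occupies a half-open interval of values of $\phi_a$. Runs can be routed through a common edge only if their intervals intersect. In that case one interval contains the starting value of the other.

Fix the variables $\xi$, a run of $Q_j$ with root $a$ and starting value $t$, and a request $i\ne j$. A step $e$ of $Q_i$ with root $a$ satisfies $f_i(e)\le3f_a(e)$, where steps are taken with respect to $U_i$. The path $Q_a$ has at most one such step whose interval contains $t$. So in expectation at most three runs of $Q_i$ with root $a$ contain $t$.

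The expected number of runs is $\tilde O(N^4W^4)$. The number of pairs of runs that can share an edge is therefore
$$\Pi=\tilde O(N^5W^4).$$

Apply Theorem 3.1 to the line digraph of $\hat H$. We retain $N/\Lambda$ requests, whose rerouted runs have $\tilde O(\Pi)$ junctions; these junctions are edges of $\hat H$. Together with the unchanged unstable steps, the runs form shortest paths in the original graph. Each edge has $O(K)$ copies in $\hat H$, so the congestion is $O(K^2)$.

*Exceptional edges.* Call an edge *exceptional* if some originally drawn $Q_j$ uses it and either it has an end outside $U_j$, or it forms an unstable step of $Q_j$. In expectation, $Q_j$ visits at most $n/W$ vertices outside $U_j$. So there are $O(Nn/W)+\tilde O(N^4W^4)$ exceptional edges.

Every other used edge is used only by runs. By (5), it has at most two copies in $\hat H$.

*The remaining rows.* Divide each final path into intervals of three kinds:

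- single junction edges,
- maximal stretches of non-junction edges within a run, and
- the stretches outside runs.

There are $\tilde O(\Pi+N)$ intervals in total. Along an interval inside a run, the set of requests using the corresponding edge of $\hat H$ does not change.

The row of a used non-exceptional edge is the union of the sets on its at most two copies. It is therefore determined by one interval, or by two intervals that share the edge. Summing Lemma 4.4 over all pairs of requests bounds the number of such rows by $\tilde O(N(\Pi+N))$.

Altogether the number of rows is
$$\tilde O\big(Nn/W+N^6W^4\big)=\tilde O(N^2n^{4/5}).\qquad∎$$

## 5 Applications to unsplittable flow

### 5.1 Reduction to equal demands

We may assume $c\le\lceil\log M\rceil$, since at that value $\rho=O(1)$. Discard requests whose terminals are not connected. Requests with profit below $1/(4k)$ times the largest profit contribute at most $y_*/4$. All requests with demand at most $1/k$ can be routed together.

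Following the grouping idea of [17], divide the other requests into $O(\log^2M)$ classes. Within a class, profits differ by at most a factor of two, and demands lie in some interval $(d/2,d]$ with $d\le1$. It suffices to treat the class with the largest fractional profit. Let $F$ be the fractional number of its requests that are routed. If $F=O(\log M)$, routing one request suffices.

Give edge $e$ the integer capacity $b_e=\min\{\lfloor u_e/d\rfloor,ck\}\ge c$. Any routing of the class with at most $b_e$ paths on each edge $e$ is feasible. The fractional solution places at most $4b_e$ requests of the class on $e$.

Form a multigraph $G'$ with $\lfloor b_e/c\rfloor$ copies of each edge $e$. A routing of congestion at most $c$ in $G'$ is feasible in $G$. Splitting the flow evenly among the copies gives fractional congestion at most $8c$. Randomized rounding then produces $N\ge F/2$ paths of congestion at most $K$ in $G'$.

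To prove Theorem 1.1, it remains to route $N/(\Lambda\rho)$ of these requests feasibly.

### 5.2 The bound in terms of edges

Apply Theorem 1.2 in $G'$, and then Lemma 2.3 to the distinct rows, each with capacity $c$. The number of requests routed is at least
$$\frac{N}{\Lambda\,(Nn^{4/5})^{1/c}}.\tag{7}$$

Alternatively, apply Lemma 2.3 directly to the $m$ edges of finite capacity in $G$, with capacities $b_e$. This routes $\tilde\Omega(N\min\{1,N/m\}^{1/c})$ requests. Since
$$\min\{Nn^{4/5},\,m/N\}\le m^{1/2}n^{2/5},$$
the better of the two solutions gives the first bound of Theorem 1.1.

### 5.3 The bound in terms of vertices

When $N$ is large, many paths have short subpaths with the same endpoints, and these subpaths are interchangeable. We find them using sampled landmarks, as in [27]. We then choose among them with the Local Lemma, as is done for short paths in [20, 26].

We use the following consequence of [23, 15]. Suppose that each bad event depends on at most $c+1$ independent variables. Suppose also that the bad events involving any one variable have total probability at most $1/(4(c+1))$. Then the Moser–Tardos algorithm avoids all bad events, with an expected number of resamplings at most linear in the number of variables. In its output, an event depending on at most $c$ variables has at most twice its original probability.

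**Lemma 5.1** *Let $D\ge1$ be an integer. There is a threshold $N_0=\tilde O((n/D)^2D^{1/c})$ with the following property. From any $N\ge N_0$ paths of congestion at most $K$, one can route $\tilde\Omega(N/D^{1/c})$ requests with congestion at most $c$, in randomized polynomial time.*

**Proof.** By random sampling, choose $q=O((n/D)\log M)$ landmarks so that any $D$ consecutive vertices of any path include one. Cut the paths at the landmarks. This gives segments of at most $D$ edges.

A segment is *inner* if both its ends are landmarks, and its *type* is this pair of ends. Each path has at most two other segments, which we call *outer*.

Put $p=1/(16KD^{1/c})$ and $N_0=2q^2K/p$. Call a type *popular* if at least $K/p$ segments have it. At most $q^2K/p\le N/2$ paths contain an inner segment of unpopular type. Select each of the other paths with probability $p$. For each inner segment of a selected path, independently choose a uniformly random replacement among all original segments of its type.

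Fix an edge. It lies on at most $K$ original segments, and a path has at most one segment of each type. So the replacements for one path put expected load at most $p$ on the edge. Summed over all eligible paths, these expected loads and the load of the outer segments are at most $K$. By the Chernoff bound, with high probability over the selection, the expected replacement load is at most $2pK$ on every edge.

A bad event specifies replacements for $c+1$ distinct segments that share an edge. The bad events involving one segment have total probability at most
$$D(2pK)^c=8^{-c}\le\frac1{4(c+1)}.$$
A violated event is easy to find. So we obtain replacements of congestion at most $c$ in expected polynomial time.

Finally, delete every selected request that has an outer edge used by $c$ other selected requests. Take a union bound over its at most $2D$ outer edges, over the $c$ other requests, and over their segments and replacements. A selected request is deleted with probability at most
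$$2D\cdot2(pK)^c=4\cdot16^{-c}\le1/4 .$$
Shortcut the surviving walks to paths. They have congestion at most $c$, and their expected number is $\Omega(pN)$. ∎

To finish the proof of Theorem 1.1, put $\rho_0=n^{14/(15c-5)}$ and $D=\lceil\rho_0^{\,c}\rceil$. If $N\ge N_0$, Lemma 5.1 routes $\tilde\Omega(N/\rho_0)$ requests. Otherwise, since $n^{14/5}=\rho_0^{\,3c-1}$,
$$Nn^{4/5}=\tilde O\big(n^{14/5}\rho_0^{\,1-2c}\big)=\tilde O(\rho_0^{\,c}).$$
In this case (7) gives $N/(\Lambda\rho_0)$ requests. ∎

## 6 Concluding remarks

For $c\ge10$, neither of the exponents supplied by packing is the right one for directed routing. Our constants are probably far from optimal. If the bound in Theorem 1.2 could be lowered to $\tilde O(N^2)$ rows, the argument of Section 5.2 would give ratio $\Lambda m^{1/(2c)}$. The largest loss in our proof is the size of the list in Lemma 4.2.

For small $c$, and especially $c=2$, we do not know whether the exponent $1/(c+1)$ of $m$ can be improved in general directed graphs. The recent polynomial bounds for directed brambles of congestion two [6] may be relevant. It would also be of interest to replace $\Lambda$ by a polylogarithmic factor.
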